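# PROGRAMMING UNDER UNCERTAINTY: POLYHEDRAL SOLUTION SETS WITH RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that the solution set of a linear program with recourse is polyhedral when only the right-hand side is random. We extend this to programs in nonnegative variables whose technology and recourse matrices are random too. If the columns of the data are independent, or conditionally independent given a random variable with finitely many values, then the almost surely feasible first-stage decisions form a polyhedron. This holds for any finite number of stages, with the data observed stage by stage, and the law of each column is arbitrary. For two stages, with feasibility required for every outcome, we also determine exactly which sets of joint outcomes guarantee a polyhedral solution set, however each column depends on its own parameter.

## 1. Introduction

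We begin with the two-stage problem

$$
\begin{aligned}
\text{Minimize }\ & cx+E\{\min qy\}\ \text{ subject to}\\
& Ax=b,\\
& Tx+Wy=\xi,\\
& x\ge 0,\quad y\ge 0,
\end{aligned}\tag{1}
$$

where $T$ is $d\times n$ and $W$ is $d\times k$. The data $A,b,c,q$ are fixed, while $T$, $W$ and $\xi$ may all be random. The vector $x$ is chosen before they are observed and the recourse $y$ afterwards. We ask when the need for a feasible recourse imposes only finitely many linear constraints on $x$.

Wets [9] showed that this is so when $T$ and $W$ are fixed, and also for multi-stage problems with fixed matrices and independent right-hand sides. For fixed $W$ and random $T$, it is known under polyhedrality assumptions on the support of the data [10]. For random $W$, the general theory of Walkup and Wets [8] gives a closed convex set. Polyhedrality is elementary when the constraint data take finitely many values; see [2] for the value functions in that case. For interval data it follows from Rohn's reduction to finitely many systems [6]. Soyster [7] allowed each column to range over an arbitrary convex set, but in problems without recourse.

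Our hypothesis restricts only the dependence between columns. Call finitely many random vectors *finitely coupled* if they are conditionally independent given some random variable with finitely many values. Equivalently, their joint law is a finite mixture of product laws. The conditioning variable need not be observable. We always count the right-hand side as one column. The results are these.

* If the columns are finitely coupled, the almost surely feasible first decisions form a polyhedron, for two stages (Theorem 1) and for any finite number of stages (Theorem 3). The support of a column may be curved, disconnected or unbounded. No moments are required, and the entries of a column may depend on one another in any way, also across stages.
* For two stages, with feasibility required for all outcomes, a set of outcomes gives a polyhedral solution set for every columnwise choice of the data if and only if it has a certain *exchange property* (Theorem 2). When the property fails, a single uncertain row already gives a counterexample.

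Finite coupling covers fixed matrices, finitely supported data, and columns that are independent given the path of a hidden finite-state Markov chain.

The closest geometric antecedent is the theorem of Hillestad and Jacobsen [3] on the polyhedrality of convex hulls of sets defined by reverse convex constraints. Lemma 2 below is a dual version of it with a simple count. We also use a characterization of polyhedra due to Banakh and Hetman [1].

Sections 2 and 3 treat problem (1), and Section 4 treats several stages. Transposes are omitted, and $\operatorname{pos}W=\{Wy\mid y\ge0\}$.

## 2. The solution set

**DEFINITION.** The *solution set* $K$ of (1) consists of the $x\ge0$ such that $Ax=b$ and $\xi-Tx\in\operatorname{pos}W$ almost surely.

For fixed $W$, this amounts to feasibility throughout the support of the data, because $\operatorname{pos}W$ is closed. For random $W$ the two requirements differ: consider $wy=1$ with $w$ uniform on $[0,1]$. Feasibility for every outcome, which is the notion used in [9], is treated in §§2.4–2.5.

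### 2.1. Hidden sets

A set $C$ *hides* a set $Z$ if $Z\cap C=\emptyset$ and the segment joining any two distinct points of $Z$ meets $C$. In that case any $C'\supset C$ hides $Z\setminus C'$.

**LEMMA 1.** *Let $C\subset\mathbb R^d$ be a closed convex cone.*

(i) *If $C$ is defined by $l$ linear inequalities, every set hidden by $C$ has at most $l$ points.*

(ii) *If $C$ hides no infinite set, then $C$ is polyhedral.*

(iii) *If every set hidden by $C$ has at most $l$ points, then $C$ is defined by at most $l+2d$ homogeneous linear inequalities.*

*Proof.* Two points of a hidden set cannot violate the same inequality, which gives (i). Part (ii) is a special case of the main theorem of [1].

In (iii), $C$ is polyhedral by (ii). Choose a relative interior point of each facet. The midpoint of any two of these points is relatively interior to $C$. Moving each point slightly out of $C$, within the linear hull of $C$, therefore gives a hidden set. So there are at most $l$ facets, and at most $2d$ further inequalities describe the linear hull. ∎

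### 2.2. The polar matrix of a random matrix

The first step is a bound that does not depend on the number of values taken by the columns.

**LEMMA 2.** *Let $S_1,\dots,S_k\subset\mathbb R^d$ be finite and nonempty. The cone*

$$C=\bigcap_{w_1\in S_1,\dots,w_k\in S_k}\operatorname{pos}(w_1,\dots,w_k)$$

*is defined by at most $2^k+2d$ homogeneous linear inequalities.*

*Proof.* Describe each cone in the intersection by finitely many homogeneous inequalities. Each facet $F$ of $C$ equals $\{z\in C\mid p_Fz=0\}$ for one of these inequalities $p_Fz\ge0$. That inequality is valid on one of the intersected cones, so $\max_{w\in S_j}p_Fw\ge0$ for every $j$. Put

$$I(F)=\{j\mid \max_{w\in S_j}p_Fw=0\}.$$

Choose $w_j\in S_j$ attaining these maxima, and let $z$ be relatively interior to $F$. Since $z\in C$, we can write $z=\sum_j y_jw_j$ with $y\ge0$. Since $p_Fz=0$, we have $y_j=0$ for $j\notin I(F)$.

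If $G$ is a facet with $I(G)=I(F)$, it follows that $p_Gz\le0$. Then $z\in G$, and so $G=F$. Hence there are at most $2^k$ facets. ∎

**PROPOSITION 1.** *Let $W$ have independent columns. There is a fixed matrix $W^*$, with at most $2^k+4d$ rows, such that*

$$\{z\mid P(z\in\operatorname{pos}W)=1\}=\{z\mid W^*z\ge0\}.\tag{2}$$

*Proof.* The relation $z\in\operatorname{pos}W$ defines a countable union of closed sets in $(z,W)$, so it is measurable. Let $C$ be the left side of (2). It is a closed convex cone, because each $\operatorname{pos}W$ is one and countable unions of null sets are null.

Suppose that $C$ hides $z^1,\dots,z^N$. Choose a finite set $V\subset C$ that meets every segment between two of these points. Let $W^1,\dots,W^N$ be independent copies of $W$, with columns $w_j^\alpha$. With positive probability,

$$z^\alpha\notin\operatorname{pos}W^\alpha\qquad(\alpha=1,\dots,N).$$

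By independence of the columns, each matrix $(w_1^{\alpha_1},\dots,w_k^{\alpha_k})$ has the law of $W$. So with probability one, the positive hulls of all these matrices contain $V$.

Fix a realization with both properties, and put $S_j=\{w_j^1,\dots,w_j^N\}$. The cone of Lemma 2 contains $V$ and none of the $z^\alpha$, so it hides them. Lemma 1(i) gives $N\le2^k+2d$, and Lemma 1(iii) completes the proof. ∎

The matrix $W^*$ takes over the role of the polar matrix in [9].

**PROPOSITION 2.** *Let $W$ have independent columns, and let $\zeta$ be a random vector independent of $W$. Then $\zeta\in\operatorname{pos}W$ almost surely if and only if $W^*\zeta\ge0$ almost surely.*

*Proof.* By Fubini's theorem, the first condition says that $P(z\in\operatorname{pos}W)=1$ for almost every value $z$ of $\zeta$. Apply (2). ∎

Thus, if $W$ has independent columns and is independent of $(T,\xi)$, it can be replaced by a fixed matrix generating the cone (2) without changing $K$. The criteria of [10] then apply.

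### 2.3. Induced constraints

For independent real random variables $\eta_j$ and numbers $x_j\ge0$,

$$\operatorname{ess\,sup}\sum_j x_j\eta_j=\sum_j x_j\operatorname{ess\,sup}\eta_j,\tag{3}$$

where $0\cdot\infty=0$. Indeed, with positive probability the $\eta_j$ simultaneously exceed any given levels below their essential suprema. This is the probabilistic form of Soyster's observation [7].

**THEOREM 1.** *If the columns of $(T,W,\xi)$ are finitely coupled, then $K$ is a polyhedron. If they are independent, then*

$$K=\{x\ge0\mid Ax=b,\ T^*x\le\xi^*\},\tag{4}$$

*where $T^*_{ij}=\operatorname{ess\,sup}(W^*T)_{ij}$ and $\xi_i^*=\operatorname{ess\,inf}(W^*\xi)_i$. Here an entry $T^*_{ij}=+\infty$ forces $x_j=0$, and an entry $\xi_i^*=-\infty$ makes $K$ empty.*

*Proof.* For independent columns, apply Proposition 2 to $\zeta=\xi-Tx$, and then apply (3) to each row of $W^*Tx-W^*\xi$.

An event is almost sure under a finite mixture with positive weights exactly when it is almost sure under each component. In the general case $K$ is therefore a finite intersection of sets of the form (4). ∎

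For fixed $T$ and $W$, formula (4) is that of [9]. Only the null sets of the law enter the definition of $K$. Polyhedrality therefore also holds for every law with a strictly positive density relative to a finitely coupled law.

Finitely many conditioning values cannot be replaced by countably many. Let $(\theta_1,\theta_2)$ have a discrete law whose atoms are dense in the nonnegative quarter of the unit circle. The constraint $\theta_1x_1+\theta_2x_2+y=1$ then gives a quarter disc.

### 2.4. The exchange property

We now require feasibility for every outcome. Let $U_1,\dots,U_r$ be arbitrary sets, and let $\Omega\subset U_1\times\dots\times U_r$ be nonempty.

A *program over $\Omega$* is a constraint system of the form (1) in which $r$ distinct columns of $(T,W,\xi)$ vary and the others are constant. The $j$th varying column is an arbitrary function of $u_j\in U_j$. The solution set of the program is

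$$K(\Omega)=\{x\ge0\mid Ax=b,\ \ \xi(u)-T(u)x\in\operatorname{pos}W(u)\ \text{ for all }u\in\Omega\}.$$

**DEFINITION.** The set $\Omega$ has the *exchange property* if every infinite sequence in $\Omega$ has an infinite subsequence $u^1,u^2,\dots$ such that

$$(u_1^{\alpha_1},\dots,u_r^{\alpha_r})\in\Omega\quad\text{whenever }\alpha_1,\dots,\alpha_r\text{ are distinct}.\tag{5}$$

For $r=1$, which includes the two-stage problem of [9], every set has this property. So does every finite union of product sets, since one of the products contains infinitely many terms of the sequence.

The *order type* of a tuple of indices is the list of relations $<,=,>$ among its entries. We use Ramsey's theorem [5] in the following form. Given a property of tuples of positive integers of a fixed length, there is an infinite set of integers on which the property depends only on the order type.

Condition (5) says nothing about tuples with repeated indices. The next lemma shows that they can be dispensed with. Its last step is akin to Kovalev's bound [4] on the number of components of the complement of finitely many convex sets.

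**LEMMA 3.** *Let $M^\alpha=(m_1^\alpha,\dots,m_k^\alpha)$, $\alpha=1,2,\dots$, be $d\times k$ matrices, and suppose that $z\notin\operatorname{pos}M^\alpha$ for every $\alpha$. Then there are distinct $\alpha_1,\dots,\alpha_k$ such that*

$$z\notin\operatorname{pos}(m_1^{\alpha_1},\dots,m_k^{\alpha_k}).\tag{6}$$

*Proof.* Call a tuple *bad* if it satisfies (6). After passing to a subsequence, badness depends only on the order type. Constant tuples are bad. Choose a bad type with as many distinct entries as possible. Suppose that it has a class $G$ of equal entries with $|G|\ge2$.

Fix indices for the positions outside $G$ according to this type, leaving a gap of $N>2^{k+2d}$ consecutive values for the common index of $G$. By maximality, an assignment of values from the gap to the positions in $G$ gives a bad tuple if and only if the assignment is constant.

Let $Q$ be the polytope of all $\pi$ satisfying $\pi z=-1$, $\|\pi\|_\infty\le D$, and $\pi m\ge0$ for each of the fixed columns $m$. For $\alpha$ in the gap, put

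$$Q_\alpha=\{\pi\in Q\mid \pi m_j^\alpha\ge0\text{ for all }j\in G\}.$$

By Farkas' lemma, these $N$ sets are nonempty when $D$ is large. Let $\pi_\alpha$ maximize the Euclidean norm on $Q_\alpha$. Then

$$\pi_\beta m_j^\alpha<0\qquad(\alpha\ne\beta,\ j\in G).\tag{7}$$

Otherwise, assigning $\alpha$ to $j$ and $\beta$ to the rest of $G$ would give a bad tuple. In particular, the points $\pi_\alpha$ are distinct.

The description of $Q$ has at most $k+2d$ inequalities. Hence two of the points, say $\pi_\alpha$ and $\pi_\beta$ with $|\pi_\beta|\le|\pi_\alpha|$, have the same active inequalities. For small $t>0$ the point

$$\pi=(1+t)\pi_\alpha-t\pi_\beta$$

lies in $Q$, and by (7) it lies in $Q_\alpha$. But $\pi_\alpha$ is strictly between $\pi_\beta$ and $\pi$, so

$$|\pi_\alpha|<\max(|\pi_\beta|,|\pi|)\le|\pi_\alpha|.$$

This contradiction shows that the chosen type has distinct entries. ∎

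### 2.5. A necessary and sufficient condition

**THEOREM 2.** *For a nonempty set $\Omega\subset U_1\times\dots\times U_r$, the following are equivalent.*

(a) *$\Omega$ has the exchange property.*

(b) *Every two-stage program over $\Omega$ has a polyhedral solution set $K(\Omega)$.*

(c) *For all functions $g_j:U_j\to[-1,1]$, the set*

$$\Big\{(x_0,\dots,x_r)\ge0\ \Big|\ \sum_{j=1}^r g_j(u_j)x_j\le x_0\ \text{ for all }u\in\Omega\Big\}\tag{8}$$

*is polyhedral.*

*Proof that* (a) *implies* (b). Adjoin $-\xi$ to $T$ as column number $0$, and call the result $\hat T$. For nonempty $\Omega'\subset U_1\times\dots\times U_r$, define the closed convex cone

$$L(\Omega')=\{x\in\mathbb R_+^{n+1}\mid -\hat T(u)x\in\operatorname{pos}W(u)\text{ for all }u\in\Omega'\}.$$

Since $K(\Omega)=\{x\mid Ax=b,\ (1,x)\in L(\Omega)\}$, it suffices to show that $L(\Omega)$ is polyhedral.

First let $\Omega'$ be a product of finite sets. Apply Lemma 2 to the columns of $W$. Each resulting inequality $pz\ge0$ gives the single inequality

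$$\sum_j x_j\max_{u\in\Omega'}(-p\hat T(u))_j\le0.$$

So in this case $L(\Omega')$ is defined by at most $l=2^k+2d+n+1$ inequalities.

Now suppose that $L(\Omega)$ is not polyhedral. By Lemma 1(ii) it hides an infinite set $\{x^1,x^2,\dots\}$. Choose $u^\alpha\in\Omega$ with $x^\alpha\notin L(\{u^\alpha\})$, and pass to a subsequence satisfying (5). Let $\Omega'\subset\Omega$ be the set of points appearing in (5), and put $L'=L(\Omega')\supset L(\Omega)$.

We claim that $L'$ is polyhedral. Suppose that it hides $N\ge1$ points. For each of them choose a tuple $(\alpha_1,\dots,\alpha_r)$ of distinct indices whose outcome excludes that point. Color the finitely many indices involved independently and uniformly with the colors $1,\dots,r$. A given tuple has $\alpha_j$ colored $j$ for all $j$ with probability $r^{-r}$. Fix a coloring in which this happens for at least $Nr^{-r}$ of the points. The finite product

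$$\Omega''=\prod_{j=1}^r\{u_j^\alpha\mid\alpha\text{ has color }j\}$$

is contained in $\Omega'$. Thus $L(\Omega'')$ contains $L'$ and hides those points. Lemma 1(i) gives $N\le r^rl$, and the claim follows from Lemma 1(iii).

The $x^\alpha$ outside $L'$ are hidden by $L'$, so there are only finitely many of them. For every other $\alpha$ we have $L'\not\subset L(\{u^\alpha\})$, and one of the finitely many generators of $L'$ lies outside $L(\{u^\alpha\})$. Some generator $x$ does so for infinitely many $\alpha$.

Since $x\ge0$, the relation $x\notin L(\{u\})$ is equivalent to

$$\begin{pmatrix}0\\x\end{pmatrix}\notin\operatorname{pos}\begin{pmatrix}\hat T(u)&W(u)\\ I&0\end{pmatrix}.$$

Lemma 3, applied to these matrices along those $\alpha$, gives $u\in\Omega'$ with $x\notin L(\{u\})$. This contradicts $x\in L'$.

*Proof that* (b) *implies* (c). Use one slack variable as the recourse.

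*Proof that* (c) *implies* (a). Suppose that a sequence $u^\alpha$ in $\Omega$ has no subsequence satisfying (5). Call a tuple *admitted* if $(u_1^{\alpha_1},\dots,u_r^{\alpha_r})\in\Omega$. After passing to a subsequence and renumbering, we may assume that admission depends only on the order type, and that each map $\alpha\mapsto u_j^\alpha$ is constant or injective.

Constant tuples are admitted, while some type with distinct entries is not. The indices in constant coordinates do not affect admission. We may therefore number the coordinates so that the constant ones come first and the type $\alpha_1<\dots<\alpha_r$ is not admitted.

Let $s\ge0$ be the largest integer for which some admitted tuple satisfies

$$\alpha_1<\dots<\alpha_s\quad\text{and}\quad\alpha_s<\alpha_j\ \text{ for all }j>s,$$

the condition being empty for $s=0$. Then $s\le r-2$, and $s$ is at least the number of constant coordinates. Hence the following functions are well defined, with $\alpha$ ranging over the integers greater than $s$:

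* for $j\le s$, let $g_j(u_j^j)=0$, and $g_j=-1$ elsewhere;
* let $g_{s+1}(u_{s+1}^\alpha)=1/\alpha$, and $g_{s+1}=0$ elsewhere;
* for $j>s+1$, let $g_j(u_j^\alpha)=-1/\alpha^2$, and $g_j=-1$ elsewhere.

For $0<\lambda\le1$, put

$$f(\lambda)=\sup_{u\in\Omega}\Big[\lambda g_{s+1}(u_{s+1})+\sum_{j\ne s+1}g_j(u_j)\Big].$$

The bracket can be positive only if $u$ comes from an admitted tuple $(1,\dots,s,\alpha_{s+1},\dots,\alpha_r)$ with all $\alpha_j>s$. By maximality of $s$, some $j>s+1$ then has $\alpha_j\le\alpha_{s+1}$. So the bracket is at most $\lambda/\alpha_{s+1}-1/\alpha_{s+1}^2\le\lambda^2/4$.

On the other hand, for every $N>s$ there is such an admitted tuple with $\alpha_{s+1},\dots,\alpha_r\in[N,N+r]$. Its bracket is at least $\lambda/(N+r)-r/N^2$, which is positive for large $N$. Therefore

$$0<f(\lambda)\le\lambda^2/4\qquad(0<\lambda\le1).\tag{9}$$

Now $f(\lambda)$ is the least $x_0$ allowed by (8) when $x_{s+1}=\lambda$ and the other $x_j$, $j\ge1$, equal $1$. If (8) were polyhedral, $f$ would be affine on some interval $(0,\varepsilon)$. This is incompatible with (9). ∎

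The theorem concerns the family of all programs over $\Omega$. A particular program may have a polyhedral solution set even when the exchange property fails.

## 3. The equivalent convex program

Return to the probabilistic setting, and suppose that $q\ge0$. The function

$$Q(x)=E\big[\min\{qy\mid Wy=\xi-Tx,\ y\ge0\}\big]$$

is then convex, with values in $[0,+\infty]$. For independent columns, Theorem 1 turns (1) into

$$\text{Minimize }cx+Q(x)\ \text{ subject to }\ Ax=b,\quad T^*x\le\xi^*,\quad x\ge0.$$

For finitely coupled columns there is one system $T^*x\le\xi^*$ for each component of the mixture.

These constraints express the existence of a recourse. As no integrability has been assumed, $Q$ may still be infinite at some points of $K$. It is finite on $K$ if, for instance, the constraints include fixed upper bounds on $y$.

## 4. Multi-stage programs with random matrices

Consider the constraints

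$$\sum_{s=1}^{t}A_{ts}x^s=\xi^t,\qquad x^t\ge0\qquad(t=1,\dots,m),\tag{10}$$

where $A_{11}$ and $\xi^1$ are fixed and all other displayed data may be random. The *columns* of (10) are those of the whole block triangular matrix, together with the single column $\xi=(\xi^1,\dots,\xi^m)$.

Block row $t$ is observed just before $x^t$ is chosen. Thus a *policy* gives each $x^t\ge0$ as a Borel function of the data in block rows $1,\dots,t$. It is *feasible* if (10) holds almost surely. The solution set $K$ consists of the first decisions of feasible policies.

As in [9], we remove the stages one at a time. The point is that this can be done without losing finite coupling and without disclosing the conditioning variable.

**PROPOSITION 3.** *Let $m\ge2$, and let the columns of* (10) *be finitely coupled, with $R$ mixture components. One can delete stage $m$ and add finitely many linear inequalities to stage $m-1$ so that:*

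(i) *the new coefficients are Borel functions of the data in block rows $1,\dots,m-1$;*

(ii) *a policy for the first $m-1$ stages extends to a feasible policy for* (10) *if and only if it is feasible for the new problem;*

(iii) *the new problem, written with slack variables, has finitely coupled columns.*

*The numbers of new inequalities and of new mixture components are bounded in terms of $R$ and the dimensions.*

*Proof.* Write the law of the data as $P=\sum_{\rho=1}^R\lambda_\rho P_\rho$, where $\lambda_\rho>0$ and the columns are independent under each $P_\rho$. Put $W=A_{mm}$.

List the scalar variables of the earlier stages as $x_1,\dots,x_n$, and give the column $-\xi$ the multiplier $x_0=1$. Split column $j$, for $0\le j\le n$, into its part $h_j$ in the first $m-1$ block rows and its part $a_j$ in the last. The information available at stage $m-1$ is $h=(h_0,\dots,h_n)$.

Fix a policy for the first $m-1$ stages that satisfies their constraints almost surely, and put

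$$\zeta=-\sum_{j=0}^n a_jx_j(h).$$

The policy extends exactly when $\zeta\in\operatorname{pos}W$ almost surely. For sufficiency, order the subsets of columns of $W$, and use the first linearly independent subset whose positive hull contains $\zeta$. This gives a Borel choice of $x^m$ that does not depend on $\rho$. So it remains to express, for each $\rho$, the condition

$$\zeta\in\operatorname{pos}W\qquad P_\rho\text{-almost surely}.\tag{11}$$

*Step 1: a single component.* Under $P_\rho$, the matrix $W$ has independent columns. It is independent of $\zeta$, which is a function of the other columns. By Proposition 2, (11) is equivalent to $W_\rho^*\zeta\ge0$ holding $P_\rho$-almost surely, for a fixed matrix $W_\rho^*$.

Choose a regular conditional law of $a_j$ given $h_j$ under $P_\rho$. Let $\tau_{\rho ij}(h_j)\in(-\infty,+\infty]$ be the essential supremum of $-(W_\rho^*a_j)_i$ under this law. It is a Borel function, since it is at most $\gamma$ exactly when the conditional probability of exceeding $\gamma$ is zero.

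The pairs $(h_j,a_j)$ are independent. Hence the product of these conditional laws is a conditional law of $(a_0,\dots,a_n)$ given $h$. Applying (3) conditionally, we find that (11) is equivalent to

$$\sum_j\tau_{\rho ij}(h_j)x_j(h)\le0\quad\text{for all }i,\qquad P_\rho\text{-almost surely}.$$

To remove infinite coefficients, let $\chi_{\rho j}(h_j)$ be $1$ if $\tau_{\rho ij}(h_j)=+\infty$ for some $i$, and $0$ otherwise. Replace each infinite coefficient by $0$, and add the row $\sum_j\chi_{\rho j}(h_j)x_j\le0$. For $x\ge0$ the two systems are equivalent. Thus (11) takes the form

$$\sum_j g_{\rho j}(h_j)x_j(h)\le0\qquad P_\rho\text{-almost surely},\tag{12}$$

where the $g_{\rho j}$ are Borel vector functions with finite entries that do not depend on the policy.

*Step 2: combining the components.* Let $\mu_{\rho j}$ be the law of $h_j$ under $P_\rho$. Put $\nu_j=\sum_\rho\mu_{\rho j}$ and $\nu=\bigotimes_j\nu_j$. Let $E_{\rho j}$ be the set on which a Borel version of $d\mu_{\rho j}/d\nu_j$ is positive, and put $E_\rho=\prod_jE_{\rho j}$.

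The law of $h$ under $P_\rho$ has the same null sets as the restriction of $\nu$ to $E_\rho$. Its law under $P$ is absolutely continuous with respect to $\nu$, and $P\ge\lambda_\rho P_\rho$. Consequently, for every Borel set $B$,

$$P_\rho(h\in B)=0\iff P(h\in B\cap E_\rho)=0.$$

The conditions (12), taken together, are therefore equivalent to

$$\sum_j\mathbf 1_{E_\rho}(h)\,g_{\rho j}(h_j)\,x_j(h)\le0\quad(\rho=1,\dots,R),\qquad P\text{-almost surely}.\tag{13}$$

Add these inequalities to stage $m-1$. This gives (i) and (ii). By (i), the information available at each remaining stage is unchanged.

*Step 3: finite coupling.* Condition on the mixture component and on all the indicators $\mathbf 1_{E_{\rho j}}(h_j)$. There are at most $R\,2^{R(n+1)}$ cases. In each case of positive probability, a product law is conditioned on a product set, so the $h_j$ remain independent. All the factors $\mathbf 1_{E_\rho}(h)$ become constants, so the new $j$th column is a function of $h_j$ alone. The slack columns are constant. This proves (iii). The number of rows in (13) is bounded by means of Proposition 1. ∎

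**THEOREM 3.** *If the columns of* (10) *are finitely coupled, then its solution set $K$ is a polyhedron. The number of inequalities needed to define $K$ is bounded in terms of the dimensions, the number of stages and the number of mixture components alone.*

*Proof.* Apply Proposition 3 a total of $m-1$ times. What remains is a finite linear system in $x^1$. Its coefficients are functions of the first block row, and so are constants. ∎

**COROLLARY.** *Under the hypothesis of Theorem 3, let $c^1,\dots,c^m$ be fixed cost vectors. Choosing $x^1$ to minimize the essential supremum of $\sum_tc^tx^t$ over feasible policies is equivalent to a finite linear program. If the optimal value is finite, a policy attains it.*

*Proof.* Introduce first-stage variables $v^+,v^-\ge0$, and add the inequality $\sum_tc^tx^t\le v^+-v^-$ to the last stage. The new entries are constant, so Theorem 3 applies. Minimize $v^+-v^-$ over the resulting polyhedron. ∎

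The order in which the data are observed matters in Theorem 3. Let $x\in[0,1]^2$ be chosen first, then $y\ge0$ with $y_1+y_2\le1$, and finally $v\ge0$ subject to

$$v\ge x_1-\varepsilon,\qquad v\ge x_2-1+\varepsilon,\qquad \theta_1v\le y_1+\varepsilon,\qquad \theta_2v\le y_2+1-\varepsilon.$$

Here $\theta$ is uniform on the nonnegative quarter of the unit circle, and $\varepsilon$ is independent of $\theta$ and uniform on $\{0,1\}$. The only random columns are that of $v$ and the right-hand side, and they are independent.

The last stage is feasible for both values of $\varepsilon$ exactly when $y_i\ge\theta_ix_i$ for $i=1,2$. With the timing of (10), the solution set is the triangle $\{x\ge0\mid x_1+x_2\le1\}$. If $\theta$ is instead announced before $y$ is chosen, it is a quarter disc. Thus the theorem does not extend to arbitrary advance information about the columns of later variables.

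We leave open whether the exchange property of §2.4 remains sufficient for more than two stages.
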